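# Stability and universal consistency of the moving least-squares learning on arbitrary scattered data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the moving least-squares (MLS) method with no condition on the location of the data. For compactly supported Dini continuous weights, inverse power weights and the Gaussian weight, we prove an $L^2$ maximal inequality with respect to every finite measure. Its constant depends only on the weight and on the dimensions of the input and hypothesis spaces. In particular, the MLS smoothing matrix is bounded uniformly over all sets of nodes and all local window widths. The Dini condition is sharp. We deduce that the unmodified algorithm learns every regression function in measure from $\alpha$-mixing samples, uniformly over data-dependent local windows. We also show that this convergence can fail at almost every individual point.

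**MSC:** 68T05; 62G08; 42B25; 65D10

**Keywords:** Moving least-squares; Regression function; Maximal inequality; Mixing sequence; Universal consistency

## 1 Introduction

The moving least-squares (MLS) method approximates a function at a point by a weighted least-squares fit to the nearby data. In scattered data approximation it goes back to McLain [1], and in statistics it is known as local polynomial regression or LOESS [2]. The method is meant for irregular data, but most of its theory requires the data to be regular.

We first describe the learning problem. Let $X\subset\mathbb R^n$ be compact, let $Z=X\times\mathbb R$, and let $\rho$ be a Borel probability measure on $Z$ with $\int y^2d\rho<\infty$. Its marginal on $X$ is $\rho_X$, and its regression function is $f_\rho(x)=\int y\,d\rho(y|x)$. The samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ come from a strictly stationary sequence with marginal law $\rho$, and $\rho_m$ is their empirical measure.

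The hypothesis space $\mathcal H$ is a $d$-dimensional space of bounded Borel functions on $X$. A Borel weight function $\Phi:\mathbb R^n\times\mathbb R^n\to[0,1]$ and a width $\sigma>0$ define the window $w_{x,\sigma}(t)=\Phi(x/\sigma,t/\sigma)$. For a finite Borel measure $\lambda$ on $Z$ (or on $X$) and $f\in L^2(\lambda)$, put

$$T^\lambda_\sigma f(x)=p_{x,\sigma}(x),\qquad p_{x,\sigma}\in\arg\min_{p\in\mathcal H}\int w_{x,\sigma}(t)\big(f(t,y)-p(t)\big)^2d\lambda(t,y).\tag{1.1}$$

Any minimizer may be taken. The MLS algorithm and its target function are

$$f_{\mathbf z,\sigma}=T^{\rho_m}_\sigma y,\qquad f_{\mathcal H,\sigma}=T_\sigma^{\rho_X}f_\rho.\tag{1.2}$$

Algorithm (1.2) was analyzed in [3, 4] for independent samples, and by Guo and Ye [5] for exponentially mixing ones. The analysis in [5] assumes a norming condition on $\mathcal H$, a lower bound $\rho_X(B(x,r))\ge c_\tau r^\tau$, a bounded density, bounded outputs, and $f_\rho\in\mathcal H$. The classical deterministic theory uses quasi-uniform nodes [6, 7]. Its recent extension to random nodes [8] and the uniform-in-bandwidth theory [9] use a positive density.

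Much more is known when $\mathcal H$ consists of the constants. MLS is then an average with positive coefficients, and covering arguments give consistency for every distribution, both in the mean [10] and at almost every point [11]. For higher degrees, Stone [12] and Kohler [13] obtained universal $L^2$ consistency from independent samples by trimming or constraining the fit. The difficulty with (1.1) itself is that its coefficients change sign and its Gram matrices can be arbitrarily ill conditioned.

The closest analytic results concern matrix weights. The embedding theorem of Culiuc and Treil [14] yields a maximal inequality for least-squares fits on nested dyadic cells [15]. That inequality fails if bounded multipliers depending on the cell are inserted [16]. Thus moving windows cannot be treated by the usual domination by dyadic cells.

**Definition 1.1** Let $\mathcal M_a^b$ be the $\sigma$-algebra generated by $\{(x_i,y_i)\}_{i=a}^b$. The samples are *$\alpha$-mixing* if

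$$\alpha_i=\sup_{k\ge1}\ \sup_{A\in\mathcal M_1^k,\,B\in\mathcal M_{k+i}^\infty}|P(A\cap B)-P(A)P(B)|\to0 .$$

They are *exponentially* $\alpha$-mixing if, for some $\bar\alpha,\beta,c>0$,

$$\alpha_i\le\bar\alpha\exp(-ci^\beta),\qquad i\ge1.\tag{1.3}$$

Our aim is to prove that (1.1) is stable for every measure and that (1.2) is consistent for every $\alpha$-mixing process. Section 2 states the results and the error decomposition. Section 3 estimates the maximal operator, Sect. 4 estimates the sample error, and Sect. 5 completes the proofs.

## 2 Main results and error decomposition

**Definition 2.1** The weight $\Phi$ is *admissible* if one of the following holds for some $c>0$ and $R>1$.

(W1) $\Phi(x,t)\ge c$ for $|x-t|\le1$, $\Phi(x,t)=0$ for $|x-t|\ge R$, and $|\Phi(x,t)-\Phi(x,t')|\le\omega(|t-t'|)$. Here $\omega$ is nondecreasing and satisfies the Dini condition

$$\int_0^1\frac{\omega(s)}s\,ds<\infty.\tag{2.1}$$

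(W2) $c(1+|x-t|)^{-q}\le\Phi(x,t)\le(1+|x-t|)^{-q}$ for some $q>n$, and $\log\Phi(x,\cdot)$ is $R$-Lipschitz.

(W3) $\Phi(x,t)=e^{-|x-t|^2}$.

After rescaling, (W1) contains the Epanechnikov, tricube and Wendland weights. Condition (W2) is a two-sided form of the decay condition in [5]. We put $\omega(s)=s$ in cases (W2) and (W3), and $q=n+1$ in cases (W1) and (W3).

Throughout, $C$ denotes constants depending only on $n$, $d$, $c$, $R$, $q$ and $\omega$. Integrals of suprema may be read as outer integrals, since the proofs provide measurable majorants.

**Theorem 2.1** *Let $\Phi$ be admissible. For every finite Borel measure $\lambda$ on $Z$, with marginal $\lambda_X$, and every $f\in L^2(\lambda)$,*

$$\int_X\sup_{\sigma>0}|T_\sigma^\lambda f|^2\,d\lambda_X\le C\int_Zf^2\,d\lambda.\tag{2.2}$$

**Corollary 2.1** *Let $\Phi$ be admissible.*

*(a) For all data $(x_i,y_i)\in Z$ and all widths $\sigma_1,\dots,\sigma_m>0$,*

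$$\sum_{i=1}^m|f_{\mathbf z,\sigma_i}(x_i)|^2\le C\sum_{i=1}^my_i^2.\tag{2.3}$$

*(b) If $1\in\mathcal H$, then for every $\rho$ we have $f_{\mathcal H,\sigma}\to f_\rho$ as $\sigma\to0$, in $L^2(\rho_X)$ and $\rho_X$-almost everywhere.*

Part (b) is a Lebesgue–Besicovitch differentiation theorem for least-squares fits. The next result shows that (2.1) can be neither weakened nor replaced by radial monotonicity.

**Theorem 2.2** *Let $\mathcal H$ be the space of affine functions.*

*(a) Let $n=1$, and let $\omega$ be a concave modulus of continuity with $\omega(1)=1$ that violates (2.1). There is a translation invariant weight satisfying the rest of (W1) for which (2.3) holds with no constant. Moreover, for some compactly supported $\rho_X$ and some continuous $f_\rho$,*

$$\limsup_{\sigma\to0}|f_{\mathcal H,\sigma}(x)|=\infty\quad\text{for }\rho_X\text{-almost every }x.$$

*(b) The same two conclusions hold for $n=2$ and $\Phi(x,t)=\mathbf 1_{\{|x-t|\le1\}}$.*

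We now turn to dependent sampling.

**Theorem 2.3** *Let $\Phi$ be admissible, let $1\in\mathcal H$, and let the samples be $\alpha$-mixing. Suppose that $0<a_m\le b_m\to0$ and*

$$\frac{1+\alpha_1+\dots+\alpha_m}{m\,a_m^n}\to0.\tag{2.4}$$

*Then, for every $\rho$ with $\int y^2d\rho<\infty$,*

$$\mathcal L_m:=\int_X\min\Big\{1,\sup_{a_m\le\sigma\le b_m}|f_{\mathbf z,\sigma}(x)-f_\rho(x)|^2\Big\}\,d\rho_X(x)$$

*satisfies $E\mathcal L_m\to0$. If (1.3) holds and $ma_m^n\ge m^\epsilon$ for some $\epsilon>0$ and all large $m$, then $\mathcal L_m\to0$ almost surely.*

*Remark 2.1* The supremum is inside the integral, so the width may be any function of $x$ and $\mathbf z$ with values in $[a_m,b_m]$. Every $\alpha$-mixing process admits widths satisfying (2.4). If $\sum\alpha_i<\infty$, then (2.4) is the condition $ma_m^n\to\infty$ of the independent case. If $|y|\le M$, the theorem gives $L^2(\rho_X)$ convergence of the output clipped to $[-M,M]$. Some cap on the loss is needed, because the unclipped fit can have infinite variance [17].

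Theorem 2.3 and Corollary 2.1(b) might suggest that the pointwise theorem of [11] extends to higher degrees. It does not, even without noise.

**Theorem 2.4** *Let $n=2$, let $\mathcal H$ be the space of affine functions, let $\Phi$ satisfy (W1), and let $\sigma_m\to0$ be any positive sequence. There are a compactly supported $\rho_X$ and a continuous $f_\rho$ such that, for independent samples with $y_i=f_\rho(x_i)$, almost surely*

$$\limsup_{m\to\infty}|f_{\mathbf z,\sigma_m}(x)|=\infty\quad\text{for }\rho_X\text{-almost every }x.$$

*The divergence occurs along a subsequence depending only on $x$, so convergence in probability also fails.*

To measure the error outside the sample, we need a version of (2.2) with two measures. Let $\mathcal D_j$, $j\in\mathbb Z$, be nested grids of half-open cubes of diameter $2^{-j-1}$. We identify a set $Q\subset\mathbb R^n$ with $Q\cap X$ and with $(Q\cap X)\times\mathbb R$.

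**Definition 2.2** A finite measure $\nu$ on $X$ is *dominated by $\lambda$ at level $J$* if

$$\int_Qp^2d\nu\le\int_Qp^2d\lambda,\qquad\forall p\in\mathcal H,\ Q\in\mathcal D_J.\tag{2.5}$$

**Proposition 2.1** *Let $\Phi$ be admissible, let (2.5) hold, and let $2^{-J}\le a\le b$. Write $T_\sigma=T_\sigma^\lambda$.*

*(a) For every $f\in L^2(\lambda)$,*

$$\int\sup_{\sigma\ge a}|T_\sigma f|^2d\nu\le C\|f\|^2_{L^2(\lambda)}.$$

*(b) If $1\in\mathcal H$ and $g$ is Lipschitz on $X$, then with $\gamma=\min\{1,q-n\}/2$,*

$$\int\sup_{a\le\sigma\le b}|T_\sigma g-g|^2d\nu\le C_g\,\lambda(Z)\,b^\gamma,$$

*where $C_g$ may also depend on $g$ and $X$.*

*(c) If $u\in L^2(\lambda)$ and $\int_Qpu\,d\lambda=0$ for all $p\in\mathcal H$ and $Q\in\mathcal D_J$, then*

$$\int\sup_{\sigma\ge a}|T_\sigma u|^2d\nu\le C\|u\|^2_{L^2(\lambda)}\sum_{j:\,2^{-j}\ge a}\omega(2^{j-J}).$$

We shall take $\lambda=\rho_m$ and split $y=g+h+u$, with $g$ as in (b), $u$ as in (c), and $h$ small in $L^2(\rho_m)$. This gives, $\nu$-almost everywhere, the error decomposition

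$$f_{\mathbf z,\sigma}-f_\rho=(g-f_\rho)+(T_\sigma g-g)+T_\sigma h+T_\sigma u.\tag{2.6}$$

It remains to prove Proposition 2.1 and to construct $\nu$, $h$ and $u$.

## 3 Estimates for the maximal operator

In this section (2.5) holds and $f\in L^2(\lambda)$ is fixed. We compare the windows with auxiliary windows, each of which is a positive mixture of the auxiliary windows at the next finer scale. Their least-squares residuals telescope. The scheme of a martingale-type maximal inequality plus a square function is classical for scalar averages [18].

For a bounded Borel function $w\ge0$ on $\mathbb R^n$, put $\|f\|_w^2=\int wf^2d\lambda$. Let $p_w\in\mathcal H$ minimize $\|f-p\|_w$, and put $\mathcal E(w)=\|f-p_w\|_w^2$. For measurability, we take minimizers of least coefficient norm in a fixed basis. By orthogonality,

$$\|p-p_w\|_w^2=\|f-p\|_w^2-\mathcal E(w),\qquad p\in\mathcal H.\tag{3.1}$$

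If $w=\int w_\theta\,d\pi(\theta)$ with $\pi\ge0$, then $\mathcal E(w)\ge\int\mathcal E(w_\theta)d\pi$. Hence (3.1) gives

$$\|p-p_w\|_w^2\le\int\|p-p_{w_\theta}\|_{w_\theta}^2\,d\pi(\theta).\tag{3.2}$$

We say that $\sigma$ has *level* $j$ if $2^{-j-1}<\sigma\le2^{-j}$. For $x\in Q\in\mathcal D_j$, define

$$K_j(x)=\sup\Big\{p(x)^2:\ p\in\mathcal H,\ \int_Qp^2d\lambda\le1\Big\}.$$

A window $w=w_{x,\sigma}$ of level $j$ is at least $1/C$ on $Q$. Thus, whenever $K_j(x)<\infty$,

$$p(x)^2\le CK_j(x)\|p\|_w^2,\qquad p\in\mathcal H.\tag{3.3}$$

At such points, $T_\sigma f(x)$ is independent of the minimizer and linear in $f$. We also have

$$w(t)\le C(1+2^j|t-x|)^{-q}.\tag{3.4}$$

**Lemma 3.1** *For $j\le J$, $q'>n$ and $t\in\mathbb R^n$,*

$$\int K_j(x)(1+2^j|t-x|)^{-q'}d\nu(x)\le C_{q'}.$$

*Proof* By summation, (2.5) holds for $Q\in\mathcal D_j$. So the elements of $\mathcal H$ that vanish $\lambda$-a.e. on $Q$ also vanish $\nu$-a.e. on $Q$. It follows that $K_j=\sum_ie_i^2$ $\nu$-a.e. on $Q$, where $\{e_i\}$ is an orthonormal basis of the image of $\mathcal H$ in $L^2(\lambda|_Q)$. Thus $\int_QK_jd\nu\le d$, and we sum over $Q$. □

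Next we construct the auxiliary windows. Let $U_i$, $i\in\mathbb Z$, be independent vectors with a bounded even density $\vartheta$. Let $\kappa_j$ be the density of $\sum_{i\ge j}2^{-i}U_i$, and let $\tau_{j,k}$ be that of $\sum_{j\le i<k}2^{-i}U_i$. We take $\tau_{j,j}$ to be the unit mass at $0$. Then

$$\kappa_j=\tau_{j,k}*\kappa_k,\qquad\kappa_j(t)=2^{jn}\kappa_0(2^jt),\qquad\tau_{j,j+k}(t)=2^{jn}\tau_{0,k}(2^jt).\tag{3.5}$$

A *unit window* is a function $t\mapsto w_{x,\sigma}(o+2^{-j}t)$, where $\sigma$ has level $j$ and $|o-x|\le2^{-j}$.

**Lemma 3.2** *There are a density $\vartheta$, a constant $c_0\ge1/C$, and numbers $\varepsilon_k\ge0$ with $\sum_{k\ge1}k\varepsilon_k\le C$, such that $\kappa_0\ge c_0$ on $B(0,2)$ and every unit window has a pointwise representation*

$$w=\sum_{k\ge1}g_k*\kappa_k,\qquad0\le g_k\le\varepsilon_k\tau_{0,k}.\tag{3.6}$$

*Proof* Any $g_k$ not defined below is zero. Put $V=\sum_{i\ge1}2^{-i}|U_i|$.

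*Case (W1).* Here $0\le w\le\mathbf 1_{B(0,R+1)}$, and $w$ has modulus $\omega(2\,\cdot)$. Let $\vartheta$ be uniform on $B(0,R+2)$. Since $P(V\le1)>0$, the functions $\kappa_0$ and $\tau_{0,k}$, $k\ge1$, are at least $1/C$ on $B(0,R+1)$.

Put $r_k=(R+2)2^{1-k}$ and $h_k(t)=\inf_{|t'-t|\le r_k}w(t')$. Define

$$g_1=h_1,\qquad g_{2k}=h_{2k}-h_k*\tau_{k,2k},\quad k=1,2,4,8,\dots.$$

The density $\tau_{k,2k}$ is supported in $B(0,r_k-r_{2k})$. For $v$ in this ball,

$$w(t)-\omega(4r_k)\le h_k(t-v)\le h_{2k}(t)\le w(t).$$

Hence $0\le g_{2k}\le\omega(4r_k)\mathbf 1_{B(0,R+1)}$. The partial sums of (3.6) telescope to $h_k*\kappa_k$, which tends to $w$. We may take $\varepsilon_1=C$ and $\varepsilon_{2k}=C\omega(4r_k)$ for $k=1,2,4,\dots$. By Cauchy condensation and (2.1),

$$\sum_kk\varepsilon_k\le C+C\sum_{k\ge1}\omega(4r_k)\le C.$$

*Case (W2).* Let $\vartheta$ be proportional to $(1+|t|)^{-q}$. Then $V<\infty$ almost surely, and $\vartheta/C\le w\le C\vartheta$. Restricting to an event of positive probability on which $V$ is bounded gives $\kappa_0\ge\vartheta/C$ and $\tau_{0,k}\ge\vartheta/C$. We claim that

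$$|w*\tau_{k,k+1}-w|\le e_kw,\qquad e_k=C2^{-\gamma k}.\tag{3.7}$$

Put $s=2^{-k}$, and split the integral of $|w(t-v)-w(t)|\tau_{k,k+1}(v)$ into three regions. Note that $\{|v|>\sqrt s\}$ has $\tau_{k,k+1}$-mass at most $Cs^{(q-n)/2}$.

- On $|v|\le\sqrt s$, we have $|w(t-v)-w(t)|\le C\sqrt s\,w(t)$.
- On $\sqrt s<|v|\le(1+|t|)/2$, we have $w(t-v)\le Cw(t)$.
- On the remaining region, $\tau_{k,k+1}(v)\le Cs^{q-n}w(t)$, while $\int w\le C$.

Together these prove (3.7).

Put $c_k=1-\sum_{i\ge k}e_i$, and let $k_0\ge1$ be the first index with $c_{k_0}\ge0$. Define $g_{k_0}=c_{k_0}w$ and, for $k\ge k_0$,

$$g_{k+1}=c_{k+1}w-c_k\,w*\tau_{k,k+1}.$$

By (3.7), $0\le g_{k+1}\le2e_kw\le Ce_k\tau_{0,k+1}$. The partial sums of (3.6) are $c_k\,w*\kappa_k$, which tend to $w$.

*Case (W3).* Let $\vartheta$ be standard normal. The coordinate variances of $\kappa_2$ and $\tau_{0,2}$ are $1/12$ and $5/4$. The window $w$ is a bounded multiple of a normal density with mean in $B(0,1)$ and variance in $(1/8,1/2]$. Thus $w=g_2*\kappa_2$, where $g_2$ has the same form with variance in $(1/24,5/12]$. Therefore $g_2\le C\tau_{0,2}$. □

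Write $w_{j,o}=\kappa_j(\cdot-o)$, and denote the corresponding seminorm and fit by $\|\cdot\|_{j,o}$ and $p_{j,o}$. Put

$$\chi_j=c_02^{jn}\mathbf 1_{B(0,2^{-j})},\qquad M_j(x)=\int\chi_j(x-o)\,p_{j,o}(x)^2\,do.$$

To bound $\sup_jM_j$, we add a penalty with a parameter and then extrapolate the parameter to zero. This device is taken from [14], where it is credited to F. Nazarov.

**Lemma 3.3** *Let $B$ be a quadratic form on $\mathcal H$ with $0\le B(p)\le\|p\|_w^2$, and let $p^s$ minimize $\|f-p\|_w^2+sB(p)$. If $p(x)=0$ whenever $\|p\|_w=0$, then*

$$p^0(x)^2\le C\sum_{i=1}^dp^{i/d}(x)^2.$$

*Proof* Modulo the null space of $\|\cdot\|_w$, choose an orthonormal basis $\{e_l\}$ that diagonalizes $B$, with eigenvalues $\beta_l\in[0,1]$. Then

$$p^s(x)=\sum_l\frac{\langle f,e_l\rangle_w\,e_l(x)}{1+s\beta_l}.$$

So $p^s(x)\prod_l(1+s\beta_l)$ is a polynomial in $s$ of degree less than $d$. Its $d$th difference with step $1/d$ vanishes. Since the product lies in $[1,2^d]$ for $0\le s\le1$, the result follows. □

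**Proposition 3.1** *We have $\int\sup_{j\le J}M_j\,d\nu\le C\|f\|_{L^2(\lambda)}^2$.*

*Proof* By monotone convergence, it suffices to treat a finite range $j_0\le j\le J$. Partition $X$ into Borel sets $E_j$ on which $M_j$ is the maximum. Define

$$b_{j,o}(x)=\sum_{k=j}^J\mathbf 1_{E_k}(x)\,(\tau_{j,k}*\chi_k)(x-o),\qquad b_{J+1,o}=0.$$

Let $x,t\in Q\in\mathcal D_J$ and $k\le J$. Since $\kappa_0\ge c_0$ on $B(0,2)$, we have $\chi_k(x-o')\le\kappa_k(t-o')$ for all $o'$. Convolving with $\tau_{j,k}$ and using (3.5) gives $b_{j,o}(x)\le\inf_{t\in Q}w_{j,o}(t)$. Hence (2.5) implies

$$\int b_{j,o}\,p^2d\nu\le\|p\|_{j,o}^2,\qquad p\in\mathcal H.\tag{3.8}$$

For $s>0$, let $p^s_{j,o}$ minimize

$$F_{j,o}(p)=\|f-p\|_{j,o}^2+s\int b_{j,o}\,p^2d\nu.$$

Put $V_j=\int\min_pF_{j,o}(p)\,do$. Taking $p=0$ shows that $0\le V_j\le\|f\|^2_{L^2(\lambda)}$. The convolution identities give

$$F_{j,o}(p)=s\int_{E_j}\chi_j(x-o)p(x)^2d\nu(x)+\int\tau_{j,j+1}(o'-o)F_{j+1,o'}(p)\,do'.$$

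We insert $p=p^s_{j,o}$, bound $F_{j+1,o'}$ below by its minimum, and integrate in $o$. This yields

$$s\int_{E_j}\int\chi_j(x-o)\,p_{j,o}^s(x)^2\,do\,d\nu(x)\le V_j-V_{j+1}.$$

The sum of the right side over $j$ is at most $\|f\|^2_{L^2(\lambda)}$.

If $|x-o|\le2^{-j}$, then $w_{j,o}$ is bounded below on the cube of $\mathcal D_j$ containing $x$. Also $K_j(x)<\infty$ for $\nu$-a.e. $x$. So, by (3.8), Lemma 3.3 applies to $p^s_{j,o}(x)$. Summing over $s=1/d,2/d,\dots,1$ completes the proof. □

*Proof of Proposition 2.1* (a) Define

$$D_{j,k}(o)=\int\tau_{j,j+k}(o'-o)\,\|p_{j,o}-p_{j+k,o'}\|_{j+k,o'}^2\,do'.$$

By (3.1) and (3.5),

$$D_{j,k}(o)=\mathcal E(w_{j,o})-\int\tau_{j,j+k}(o'-o)\,\mathcal E(w_{j+k,o'})\,do'.$$

The numbers $\mathcal E_j=\int\mathcal E(w_{j,o})do$ lie in $[0,\|f\|^2_{L^2(\lambda)}]$, and $\int D_{j,k}(o)do=\mathcal E_j-\mathcal E_{j+k}$. Therefore

$$\sum_{j\in\mathbb Z}\int D_{j,k}(o)\,do\le k\|f\|^2_{L^2(\lambda)}.\tag{3.9}$$

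Let $w=w_{x,\sigma}$ have level $j\le J$, and let $|o-x|\le2^{-j}$. Rescaling (3.6) gives

$$w=\sum_{k\ge1}\int g_k\big(2^j(o'-o)\big)\,w_{j+k,o'}\,do',$$

with $0\le g_k(2^j(o'-o))\le2^{-jn}\varepsilon_k\tau_{j,j+k}(o'-o)$. From (3.2) with $p=p_{j,o}$, we obtain

$$\|p_w-p_{j,o}\|_w^2\le2^{-jn}\sum_k\varepsilon_kD_{j,k}(o).$$

Then (3.3) gives, for $\nu$-a.e. $x$,

$$|T_\sigma f(x)|^2\le2p_{j,o}(x)^2+CK_j(x)2^{-jn}\sum_k\varepsilon_kD_{j,k}(o).$$

The right side depends on $\sigma$ only through $j$. Averaging over $o\in B(x,2^{-j})$, we find

$$\sup_{\sigma\ge a}|T_\sigma f(x)|^2\le C\sup_{j\le J}M_j(x)+C\sum_{j\le J}\sum_k\varepsilon_kK_j(x)\int_{|o-x|\le2^{-j}}D_{j,k}(o)\,do.$$

We integrate with respect to $\nu$. Proposition 3.1 bounds the first term. By Lemma 3.1, $\int_{B(o,2^{-j})}K_jd\nu\le C$. So, by (3.9), the second term contributes at most $C\sum_kk\varepsilon_k\|f\|^2_{L^2(\lambda)}$. This proves (a).

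(b) Constants are reproduced, and a least-squares fit does not increase $\|\cdot\|_w$. For $\sigma$ of level $j$, (3.3), (3.4) and the bound $|g(t)-g(x)|^2\le C_g|t-x|^\gamma$ give

$$|T_\sigma g(x)-g(x)|^2\le C_g2^{-j\gamma}K_j(x)\int(1+2^j|t-x|)^{-(q-\gamma)}d\lambda(t,y).$$

Since $q-\gamma>n$, we may apply Lemma 3.1 and sum over the levels $j\le J$ with $2^{-j}<2b$.

(c) Let $w=w_{x,\sigma}$ have level $j\le J$, and let $w^-$ equal $\inf_Qw$ on each $Q\in\mathcal D_J$. In all three cases of Definition 2.1,

$$0\le w(t)-w^-(t)\le C\omega(2^{j-J})(1+2^j|t-x|)^{-q}.$$

Let $p$ be the fit of $u$ with window $w$. Since $\int w^-pu\,d\lambda=0$,

$$\|p\|_w^2=\int wpu\,d\lambda=\int(w-w^-)pu\,d\lambda\le\|p\|_w\|u\|_{w-w^-}.$$

Thus $|T_\sigma u(x)|^2\le CK_j(x)\|u\|^2_{w-w^-}$. Lemma 3.1 and summation over $j$ finish the proof. □

## 4 Estimates for the sample error

A sample can miss rare points that dominate a population Gram matrix. We reduce the weight of these points first. The iteration below is of the type used for Maronna's scatter estimator [19]; compare also [20].

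**Lemma 4.1** *Let $\mu$ be a finite measure on a Borel set $Q\subset X$, and let $K>0$. There is a Borel function $v:Q\to[0,1]$ with $\mu\{v<1\}\le d/K$ and*

$$v(x)p(x)^2\le K\int_Qvp^2d\mu,\qquad\forall x\in Q,\ p\in\mathcal H.\tag{4.1}$$

*Proof* Let $\phi$ be the column vector of a basis of $\mathcal H$. Starting from $v_1=1$, define

$$G_l=\frac1lI+\int_Qv_l\,\phi\phi^{T}d\mu,\qquad v_{l+1}=\min\Big\{1,\frac K{\phi^TG_l^{-1}\phi}\Big\}.$$

By induction, $v_l$ and $G_l$ are nonincreasing in $l$. Moreover,

$$K\mu\{v_{l+1}<1\}\le\int_Qv_l\,\phi^TG_l^{-1}\phi\,d\mu\le d.$$

By the Schwarz inequality, $v_{l+1}(\theta^T\phi)^2\le K\theta^TG_l\theta$ for all $\theta\in\mathbb R^d$. Both estimates pass to $v=\lim v_l$. □

Write $\delta_m(\eta)=\int\eta\,d\rho_m-\int\eta\,d\rho$. We use two standard bounds, valid for measurable $|\eta|\le1$; see [21, Chap. 1 and Theorem 2.2]. First,

$$E\,\delta_m(\eta)^2\le\frac{1+8(\alpha_1+\dots+\alpha_m)}m.\tag{4.2}$$

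Second, under (1.3), for each integer $l\ge1$,

$$E\,\delta_m(\eta)^{2l}\le C_lm^{-l},\tag{4.3}$$

where $C_l$ depends only on $l$ and the constants in (1.3).

**Proposition 4.1** *Let $M,\Lambda\ge1$, and let $\xi:Z\to[-2M,2M]$ satisfy $\int\xi\,d\rho(y|x)=0$. Let $N$ be the number of cubes of $\mathcal D_J$ that meet $X$. There is a random variable $\Delta\ge0$ with*

$$E\Delta^{2l}\le C^{l}N^l\sup_{|\eta|\le1}E\,\delta_m(\eta)^{2l},\qquad l=1,2,\dots,\tag{4.4}$$

*such that the following hold almost surely.*

*(a) There is a set $G\subset X$ with $\rho_X(X\setminus G)\le d/\Lambda+2\Lambda\Delta$ such that $\frac12\rho_X|_G$ is dominated by $\rho_m$ at level $J$.*

*(b) There is $u\in L^2(\rho_m)$ with $\int_Qpu\,d\rho_m=0$ for all $p\in\mathcal H$ and $Q\in\mathcal D_J$, such that*

$$\|u\|_{L^2(\rho_m)}\le2M,\qquad\|\xi-u\|^2_{L^2(\rho_m)}\le CM^2(\Lambda^{-1}+\Lambda\Delta).$$

*Proof* Cubes with $\pi_Q:=\rho_X(Q)=0$ almost surely contain no samples, and we ignore them. On every other $Q\in\mathcal D_J$, apply Lemma 4.1 with $\mu=\rho_X|_Q$ and $K=\Lambda/\pi_Q$. Put $S=\{v=1\}$, so that $\rho_X(X\setminus S)\le d/\Lambda$.

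For each $Q$, choose $\{e_i\}\subset\mathcal H$ forming an orthonormal basis of the image of $\mathcal H$ in $L^2(v\rho_X|_Q)$. By (4.1), every $p\in\mathcal H$ equals some $\sum\theta_ie_i$ on $Q\cap\{v>0\}$. Also by (4.1), the functions

$$\mathbf 1_Q,\qquad\mathbf 1_{Q\setminus S},\qquad\frac{\pi_Q}\Lambda\mathbf 1_Q\,ve_ie_{i'},\qquad\frac1{2M}\sqrt{\frac{\pi_Q}\Lambda}\,\mathbf 1_{Q\cap S}\,\xi e_i$$

are bounded by $1$ in absolute value. Let $\Delta_Q$ be the sum of $|\delta_m(\eta)|$ over these at most $d^2+d+2$ functions, and put $\Delta=\sum_Q\Delta_Q$.

To prove (4.4), we use random signs, as in [21, Chap. 1]. Take one of the functions, $\eta_Q$, for each cube. Since their supports are disjoint, $|\sum_Q\pm\eta_Q|\le1$. The Schwarz and Jensen inequalities give

$$\Big(\sum_Q|\delta_m(\eta_Q)|\Big)^{2l}\le N^l\Big(\sum_Q\delta_m(\eta_Q)^2\Big)^l\le N^lE_\pm\,\delta_m\Big(\sum_Q\pm\eta_Q\Big)^{2l}.$$

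Since $\Delta$ is a sum of at most $d^2+d+2$ such families, (4.4) follows.

Call $Q$ *good* if $\Delta_Q\le\pi_Q/(2\Lambda)$. The other cubes have total $\rho_X$-mass at most $2\Lambda\Delta$ and total $\rho_m$-mass at most $3\Lambda\Delta$. On a good cube, $\rho_m(Q)\le2\pi_Q$, and the matrix $(\int_Qve_ie_{i'}d\rho_m)$ is within $1/2$ of the identity in operator norm. Thus

$$\int_Qp^2d\rho_m\ge\int_Qvp^2d\rho_m\ge\frac{|\theta|^2}2\ge\frac12\int_{Q\cap S}p^2d\rho_X.\tag{4.5}$$

This proves (a), with $G$ the part of $S$ lying in good cubes.

Let $\Pi$ be the orthogonal projection in $L^2(\rho_m)$ onto the functions that agree with an element of $\mathcal H$ on each cube. Put $u=\mathbf 1_S\xi-\Pi(\mathbf 1_S\xi)$. It has the required orthogonality and norm.

Since $\int_{Q\cap S}\xi e_i\,d\rho=0$, (4.5) bounds the norm of $\Pi(\mathbf 1_S\xi)$ on a good cube by $2M\sqrt{2\Lambda/\pi_Q}\,\Delta_Q$. This norm is also at most $2M\sqrt{2\pi_Q}$, so its square is at most $8M^2\sqrt\Lambda\,\Delta_Q$. The other cubes contribute at most $12M^2\Lambda\Delta$ to the squared norm. Finally, $\rho_m(X\setminus S)\le d/\Lambda+\Delta$. As $\xi-u=\mathbf 1_{X\setminus S}\xi+\Pi(\mathbf 1_S\xi)$, part (b) follows. □

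## 5 Proofs of the main results

We begin with the positive results.

*Proof of Theorem 2.1 and Corollary 2.1* The measure $\lambda_X$ is dominated by $\lambda$ at every level. Letting $J\to\infty$ and $a=2^{-J}$ in Proposition 2.1(a) proves (2.2). The choice $\lambda=\rho_m$, $f=y$ gives (2.3).

For Lipschitz $g$, (2.2) and Proposition 2.1(b) yield

$$\int\sup_{\sigma\le b}|f_{\mathcal H,\sigma}-f_\rho|^2d\rho_X\le C\|f_\rho-g\|^2_{L^2(\rho_X)}+C_gb^\gamma.$$

Lipschitz functions are dense in $L^2(\rho_X)$, so the left side tends to $0$ with $b$. Its integrand is monotone in $b$, which gives both kinds of convergence. □

*Proof of Theorem 2.3* Fix $\eta>0$. Let $y^M$ be $y$ clipped to $[-M,M]$, and put $\xi=y^M-E(y^M|x)$. Choose $M\ge1$ and a Lipschitz $g$ such that $r=y-g-\xi$ satisfies

$$\|f_\rho-g\|_{L^2(\rho_X)}^2+\|r\|^2_{L^2(\rho)}\le\eta.$$

This is possible because $r=(y-y^M)-E(y-y^M|x)+f_\rho-g$. Then choose $\Lambda\ge1$ with $M^2/\Lambda\le\eta$.

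By (2.4), there are integers $J=J_m$ with

$$2^Ja_m\to\infty,\qquad2^{Jn}(1+\alpha_1+\dots+\alpha_m)/m\to0.$$

Apply Proposition 4.1. Since $N=O(2^{Jn})$, (4.2) and (4.4) show that $E\Delta\to0$.

We use (2.6) with $\nu=\frac12\rho_X|_G$ and $h=r+\xi-u$. Outside $G$, we bound the integrand of $\mathcal L_m$ by $1$. Proposition 2.1 gives

$$\mathcal L_m\le C\Big(\eta+\int r^2d\rho_m+M^2\Lambda\Delta+M^2\sum_{2^{-j}\ge a_m}\omega(2^{j-J})\Big)+C_gb_m^\gamma.\tag{5.1}$$

The sum tends to $0$ by (2.1), because $2^Ja_m\to\infty$. Hence $\limsup E\mathcal L_m\le C\eta$, and $\eta$ is arbitrary.

Under the additional assumptions, we may take $2^{Jn}\le m^{1-\epsilon/2}$. Then (4.3) and (4.4) give $E\Delta^{2l}=O(m^{-l\epsilon/2})$ for every $l$, so $\Delta\to0$ almost surely. A stationary $\alpha$-mixing sequence is ergodic, so $\int r^2d\rho_m\to\int r^2d\rho$ almost surely. By (5.1), $\limsup\mathcal L_m\le C\eta$ almost surely. Let $\eta\to0$ along a sequence. □

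Next we construct the counterexamples.

*Proof of Theorem 2.2* The weights below are translation invariant and compactly supported. An *$L$-configuration* consists of a finitely supported probability measure $\mu$, a function $|f|\le1$, a set $E$ of atoms with $\mu(E)\ge1/4$, and widths $\sigma(x)$ for $x\in E$. We require, for $x\in E$, that $w_{x,\sigma(x)}$ is continuous at every atom, that its Gram matrix is nonsingular, and that $|T^\mu_{\sigma(x)}f(x)|\ge L$. These fitted values then depend continuously on the masses, the atoms and the center.

*Step 1. It suffices to find $L$-configurations for all $L$.* Approximate the masses by rationals and split the atoms into nearby nodes of equal mass. At least a fifth of the nodes then have fitted values of modulus at least $L/2$. So (2.3) holds with no constant.

For the divergence, take $4^r$-configurations $(\mu_r,f_r,E_r,\sigma_r)$ and independent vectors $X_r$ with laws $\mu_r$. Let $\rho_X$ be the law of $x=\sum_{r\ge1}\ell_rX_r$, and put $f_\rho(x)=\sum_r2^{-r}f_r(X_r)$. Choose the $\ell_r>0$ successively, decreasing so fast that the following hold.

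1. The series converges uniformly, and $x$ determines each $X_r$ continuously. Thus $f_\rho$ is continuous on the compact support of $\rho_X$.
2. For $X_r\in E_r$, the width $\ell_r\sigma_r(X_r)$ is at most $1/r$, and the corresponding window at $x$ meets only points with the same $X_1,\dots,X_{r-1}$.
3. Deleting the terms $\sum_{i>r}\ell_iX_i$ from the locations of these points, and of $x$, changes the fitted value by at most $1$.

After this deletion, the later terms of $f_\rho$ are independent of the location. The fitted value is then $2^{-r}T^{\mu_r}_{\sigma_r(X_r)}f_r(X_r)$ plus a number of modulus at most $1$. So the original fitted value has modulus at least $2^r-2$ whenever $X_r\in E_r$. By the second Borel–Cantelli lemma, this happens infinitely often for almost every $x$.

*Step 2. Configurations for (a).* Let $A\in\{2^6,2^7,\dots\}$ and $u_A=3+10/A$. For a word $s\in\{\pm1\}^l$, $l\ge0$, put

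$$e(s)=\sum_{i=1}^ls_iA^{1-2i},\qquad I(s)=\{e(s)+hA^{-2l}:\ 1/2\le|h|\le4\}.$$

If $s'$ properly extends $s$, then $I(s')$ lies within $2A^{-2l-1}$ of $e(s)$. If two words first differ at position $i$, their sets are at least $(2A-8)A^{-2i}$ apart. So, for fixed $A$, the sets $I(s)$ are pairwise disjoint.

Let $\Phi(x,t)=\Psi(t-x)$, where $\Psi(u)$ is the supremum of $\omega(\min\{1,(2-|u|)_+\})$ and of all the bumps

$$\omega\Big(\big(\tfrac12A^{-2k}-|u-u_A-e(s)-s_1A^{-2k}|\big)_+\Big),$$

over $A$, $k\ge1$ and $s\in\{\pm1\}^k$. Since $\omega$ is subadditive, $\Psi$ has modulus $\omega$. It equals $1$ on $[-1,1]$ and vanishes outside $(-2,4)$. The bump $(A,s)$ is supported in $u_A+I(s)\subset[3+8/A,3+12/A]$, so all the bumps have disjoint supports.

Fix $A$ and $N$, and put $t_k=\omega(A^{-2k}/2)$. We attach atoms to words as follows.

- A word $s$ of length $N$ carries two *leaves* $e(s)\pm A^{-2N}$, with mass $1$ and $f=\pm1$.
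- A word $s$ of length $l=N-k<N$ carries a *center* $e(s)-u_AA^{-2l}$, with mass $2^kt_k/A^2$, value $f=0$ and width $A^{-2l}$.

Consider the window of this center. Atoms whose words do not begin with $s$ are more than $6A^{-2l}$ away from $e(s)$, so they have weight zero. An atom attached to a proper extension $ss'$ has rescaled position in $u_A+I(s')$. Its weight is $t_k$ if it is a leaf with $f=s'_1$, and zero otherwise.

Thus the window sees its own center and leaves of total weight $2^kt_k$. In the coordinate $U=A^{2l}(t-e(s))$, the center is at $-u_A$. Over the visible leaves, $U$ and $f$ have mean zero, the mean $b$ of $Uf$ is at least $1/A$, and the mean $v$ of $U^2$ is at most $4/A^2$. Solving the normal equations, the fitted value at the center has modulus

$$\frac{u_Ab}{v+(v+u_A^2)/A^2}\ge\frac A7.$$

The leaves have total mass $2^{N+1}$, and the centers have total mass $2^NA^{-2}\sum_{k\le N}t_k$. Since (2.1) fails, $\sum t_k=\infty$. For large $N$, normalization gives an $(A/7)$-configuration.

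*Step 3. Configurations for (b).* Fix an integer $L\ge2$. Let $f=1$ on the horizontal axis and $f=0$ elsewhere. Let $\mu_0$ have unit masses at $(0,0)$ and $(0,1)$.

For $1\le k\le L^2$, form $\mu_k$ from $\mu_{k-1}$, its translate by $(D,0)$, and two atoms of mass $2^k/L^2$ at $(0,D^2)$ and $(LD,D^2)$. Here $D=D_k$ is large. The first new atom is a center, and its window is the disc

$$t_1^2+t_2^2-2D^2t_2\le D^2/2.$$

All heights are $0$ or at least $1$. So, for large $D$, the disc contains every atom except those of the translate on the axis, and no atom lies on its boundary. The earlier windows in the two copies are unaffected.

The total mass of $\mu_{k-1}$ is $2^{k-1}\theta$, where $\theta=2+2(k-1)/L^2\in[2,4]$, and its mass on the axis is $2^{k-1}$. Write the fit as $a+bt_1/D+(e-a)t_2/D^2$. As $D\to\infty$, the objective divided by $2^{k-1}$ tends, up to an additive constant, to

$$\theta(a-1/\theta)^2+(\theta-1)(a+b)^2+\frac2{L^2}\big(e^2+(e+bL)^2\big).$$

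Its unique minimizer has $b=-(\theta-1)/(\theta^2+\theta-1)$. The fitted value at the center is $e=-bL/2>L/14$. For $k=L^2$, the centers carry a quarter of the total mass. This gives an $(L/14)$-configuration. □

*Proof of Theorem 2.4* The idea is to place rare points that tilt the fit at one sample size but have not appeared at the earlier ones.

Split the positive integers into consecutive blocks $I_r$ of $L_r^2$ elements, where $L_r\ge3$ is an integer. We use independent variables in the following order: the pairs $(A_k,B_k)$ for $k\in I_1$, then a uniform sign $S_1$, then the pairs for $k\in I_2$, then $S_2$, and so on. The *prefix* of $k$ is the list of variables preceding $(A_k,B_k)$.

For $k\in I_r$, the pair takes each value $\pm(L_r,0)$ with probability $1/(2L_r^2)$. It takes each value $\pm(N_k,N_k)$ with probability $1/(2N_k^2)$, where $N_k\ge L_r+1$. Otherwise it equals $(0,0)$. Let $\rho$ be the law of

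$$x=\Big(\sum_kD_kA_k,\ \sum_r\varepsilon_r\Big(S_r+\sum_{k\in I_r}B_k\Big)\Big),\qquad y=\sum_r\delta_rS_r.$$

For $k\in I_r$, put $U=A_k$ and $V=S_r+B_k$. These variables are centered, with

$$EU^2=EV^2=2,\qquad EUV=EVS_r=1,\qquad EUS_r=0.$$

So the affine least-squares fit of $S_r$ on $(U,V)$ is $(2V-U)/3$. Its modulus is at least $(L_r-2)/3$ when $|A_k|=L_r$.

The Gram matrix of this finite problem is nonsingular. Hence there is $\gamma_k\in(0,1/4)$ such that the modulus stays at least $(L_r-3)/3$ under perturbations of size at most $\gamma_k$. We allow perturbations of the probabilities, relative weights, locations, responses and evaluation point, and atoms may be split.

For $r=1,2,\dots$, we choose the parameters in this order: $\delta_r\le2^{-r}$; then $L_r\ge3+3r/\delta_r$; then $N_k$, a sample size $m_k$ and $D_k$ for each successive $k\in I_r$; and finally $\varepsilon_r$. With $m_0=1$, we require the following for every $k\in I_r$.

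1. $N_k^2\ge2^km_{k-1}$ and $m_k>m_{k-1}$.
2. $R\sigma_{m_k}$ is less than half of every $D_i$ and $\varepsilon_i$ chosen before $m_k$.
3. With probability at least $1-2^{-k}$, every value of the prefix of $k$ occurs among the first $m_k$ samples. Moreover, given each value, the frequencies of $(A_k,B_k,S_r)$ are within $\gamma_k$ of their probabilities.
4. The terms after the $k$th contribute at most $\gamma_kD_k$ in modulus to the first coordinate. The blocks after the $r$th contribute at most $\gamma_k\varepsilon_r$ to the second coordinate and at most $\gamma_k\delta_r$ to $y$.
5. If $x$ and $t$ have the same prefix of $k$, then $|w_{x,\sigma_{m_k}}(t)/w_{x,\sigma_{m_k}}(x)-1|\le\gamma_k$.

Conditions 1–3 hold for large $N_k$ and $m_k$. By (W1), condition 5 holds once the set of points with a given prefix has small enough diameter. Thus conditions 4 and 5 are upper bounds on series. In each term, the small positive factor $D_i$, $\varepsilon_i$ or $\delta_i$ is chosen after the bound and the other factors, so all these conditions can be met.

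Suppose two lists of variables first differ at the $k$th pair, or at $S_r$. By condition 4, the corresponding points are at least $D_k/2$, or $\varepsilon_r$, apart. So $y$ is a continuous function of $x$ on the compact support of $\rho_X$. By conditions 2 and 5, the window $w_{x,\sigma_{m_k}}$ sees exactly the samples with the same prefix of $k$ as $x$.

By condition 1, the probability that one of the first $m_k$ samples has $B_i\ne0$ for some $i>k$ is at most $\sum_{i>k}m_k/N_i^2\le2^{-k}$. Almost surely, for all large $k$, this does not happen and the event in condition 3 occurs.

Also, $\rho_X$-almost every $x$ has $B_i=0$ for all large $i$. It has $|A_k|=L_r$ for infinitely many pairs $(r,k)$ with $k\in I_r$, because these events are independent and their probabilities sum to $1$ over each block.

Take such a $k$ large. Subtract the contribution of the prefix, and divide the two coordinates and the response by $D_k$, $\varepsilon_r$ and $\delta_r$. The MLS problem at $x$ with $m=m_k$ becomes a $\gamma_k$-perturbation of the finite problem above. Therefore

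$$|f_{\mathbf z,\sigma_{m_k}}(x)|\ge\delta_r(L_r-3)/3-1\ge r-1.$$

These indices $k$ depend only on $x$, and the proof is complete. □

## References

1. McLain, D.H.: Drawing contours from arbitrary data points. Comput. J. **17**, 318–324 (1974)
2. Cleveland, W.S.: Robust locally weighted regression and smoothing scatterplots. J. Am. Stat. Assoc. **74**, 829–836 (1979)
3. Wang, H.Y., Xiang, D.H., Zhou, D.X.: Moving least-square method in learning theory. J. Approx. Theory **162**, 599–614 (2010)
4. Wang, H.Y.: Concentration estimates for the moving least-square method in learning theory. J. Approx. Theory **163**, 1125–1133 (2011)
5. Guo, Q., Ye, P.X.: Convergence rate for the moving least-squares learning with dependent sampling. J. Inequal. Appl. **2018** (2018)
6. Levin, D.: The approximation power of moving least-squares. Math. Comput. **67**, 1517–1531 (1998)
7. Mirzaei, D.: Analysis of moving least squares approximation revisited. J. Comput. Appl. Math. **282**, 237–250 (2015)
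8. Tapiro-Moshe, S., Aizenbud, Y., Sober, B.: Moving least squares without quasi-uniformity: a stochastic approach. arXiv:2601.13782 (2026)
9. Dony, J., Einmahl, U., Mason, D.M.: Uniform in bandwidth consistency of local polynomial regression function estimators. Austrian J. Stat. **35**, 105–120 (2006)
10. Devroye, L., Wagner, T.J.: Distribution-free consistency results in nonparametric discrimination and regression function estimation. Ann. Stat. **8**, 231–239 (1980)
11. Devroye, L.: On the almost everywhere convergence of nonparametric regression function estimates. Ann. Stat. **9**, 1310–1319 (1981)
12. Stone, C.J.: Consistent nonparametric regression. Ann. Stat. **5**, 595–645 (1977)
13. Kohler, M.: Universal consistency of local polynomial kernel regression estimates. Ann. Inst. Stat. Math. **54**, 879–899 (2002)
14. Culiuc, A., Treil, S.: The Carleson embedding theorem with matrix weights. Int. Math. Res. Not. **2019**, 3301–3312 (2019)
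15. Petermichl, S., Pott, S., Reguera, M.C.: A matrix weighted bilinear Carleson lemma and maximal function. Anal. Math. Phys. **9**, 1163–1180 (2019)
16. Nazarov, F., Petermichl, S., Škreb, K.A., Treil, S.: The matrix-weighted dyadic convex body maximal operator is not bounded. Adv. Math. **410** (2022). arXiv:2201.10337
17. Seifert, B., Gasser, T.: Finite-sample variance of local polynomials: analysis and solutions. J. Am. Stat. Assoc. **91**, 267–275 (1996)
18. Stein, E.M.: Topics in Harmonic Analysis Related to the Littlewood–Paley Theory. Princeton University Press, Princeton (1970)
19. Maronna, R.A.: Robust M-estimators of multivariate location and scatter. Ann. Stat. **4**, 51–67 (1976)
20. Dunagan, J., Vempala, S.: Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci. **68**, 335–373 (2004)
21. Rio, E.: Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin (2017)
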